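# CHAIN GRAPHS AND MODULATED FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson showed that the Lauritzen-Wermuth-Frydenberg (LWF) Markov property cannot in general be obtained by d-separation, even with latent variables, selection variables and cycles. He asked which symmetric relations chain graphs do represent. The standard answer, the equilibrium of a Gibbs sampler, requires local mechanisms that are exactly matched to one another.

It is shown here that every LWF chain graph is the exact independence structure of a feedback system that needs no such matching. Neighbours respond to noisy signals of one another, and parents modulate the strength of the response. The Markov property holds for all error densities, and faithfulness is generic.

Converse results are proved for general functions of independent noise, with arbitrary selection. A smooth process whose Markov property survives perturbation of the noise is locally a system of simultaneous equations that respects the graph. For $A\to C-E-D\leftarrow B$, a faithful system must contain a loop, be nonlinear and have a vector-valued vertex. For strictly positive distributions on countable state spaces, the chain graphs that can be generated without fine-tuning are characterized exactly.

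## 1. Introduction

Lauritzen and Wermuth [12] and Frydenberg [6] introduced chain graphs so that symmetric and directed relations could appear in one model. Richardson [17] examined three candidate meanings for an undirected edge: a latent common cause, selection, and feedback. He proved that, under the LWF property, the graph
$$CG_1:\qquad A\to C-D\leftarrow B$$
is not Markov equivalent to any directed graph under d-separation, whatever cycles, latent variables and selection variables that graph contains. He left open the problem of supplying a general data generating process for chain graphs, along with a theory of intervention.

The principal answer is due to Lauritzen and Richardson [11], who obtain LWF distributions as equilibria of Gibbs samplers and related dynamics. Teh, Sadeghi and Soo [20] extend this account to systems with confounding. In these constructions the update rules at different vertices must be compatible with one joint distribution. Ferrándiz *et al.* [4] relate certain chain graphs to temporal aggregation. Peña [16] shows that each chain graph is inclusion optimal for, though not necessarily faithful to, the independences shared by a set of causal models. For the alternative Markov property of Andersson, Madigan and Perlman [2], Peña [15] gives an exact representation using selection and deterministic vertices.

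The independences of an acyclic structural equation model hold whatever the distributions of its errors. This is a form of stability in the sense of Pearl [14], and it has been studied for general functions of independent variables by Garrabrant [7], Garrabrant *et al.* [8] and Mayer [13]. None of the accounts above shows that an arbitrary LWF structure can arise in this way. This paper establishes three results.

(a) Every LWF chain graph is stably and faithfully generated by feedback alone, with a strictly positive density and no latent or selection variables (Theorem 1).

(b) For $A\to C-E-D\leftarrow B$, every stable process with a positive density makes the conditional odds ratio of $A$ and $B$ independent of the noise distributions (Theorem 2). If the process is smooth, this odds ratio comes from the Jacobian of a feedback loop (Theorem 4 and Corollary 1).

(c) With discrete variables and positive probabilities, a chain graph can be stably and faithfully generated if and only if it avoids one explicit configuration (Theorem 3). The graph $CG_1$ avoids it; the graph in (b) does not.

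Markov properties for linear feedback are due to Spirtes [18] and Koster [10]. The construction in (a) builds on a nonlinear example of Spirtes [18], in which a Jacobian destroys an independence predicted by d-separation (see also Forré and Mooij [5]). Here that effect is arranged to supply exactly the moral edges of a chain graph.

Section 2 gives definitions. Section 3 constructs the feedback systems, and Section 4 states the converse results. Section 5 discusses interpretation and intervention, and Section 6 concludes. The longer proofs are collected in Section 7.

## 2. Graphs and Data Generating Processes

### 2.1. CHAIN GRAPHS

A *chain graph* $G$ on a finite set $\mathbf V$ has directed and undirected edges and no partially directed cycle. Its *components* $\tau$ are the connected components of its undirected part. Parents and undirected neighbours are denoted by $\mathrm{pa}$ and $\mathrm{ne}$. The set $\mathrm{Ant}(\mathbf W)$ consists of $\mathbf W$ and all vertices from which $\mathbf W$ can be reached without going against an arrow.

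The undirected graph $\mathrm{Moral}(\mathbf W)$ has vertex set $\mathrm{Ant}(\mathbf W)$. Two vertices are adjacent in it if they are adjacent in $G$, or are both parents of one component in $\mathrm{Ant}(\mathbf W)$.

Each vertex $v$ carries a variable $X_v$, possibly a vector. Vertices named by capital letters are identified with their variables.

### 2.2. THE LWF GLOBAL MARKOV PROPERTY

For disjoint sets, $G\models_{LWF}\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf Z$ if $\mathbf Z$ separates $\mathbf A$ from $\mathbf B$ in $\mathrm{Moral}(\mathbf A\cup\mathbf B\cup\mathbf Z)$. A distribution is *Markov* for $G$ if it satisfies these independences, and *faithful* if it satisfies these and no others. It is Markov whenever, for every $\mathbf W$, the density of $X_{\mathrm{Ant}(\mathbf W)}$ factorizes over complete sets of $\mathrm{Moral}(\mathbf W)$.

A *section* of a walk is a maximal undirected subwalk, possibly a single vertex. It is a *collider* if arrows point into it at both ends. A walk is $\mathbf Z$-*open* if every collider section meets $\mathbf Z$ and no other section does. Studený [19] proves that $G\models_{LWF}\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf Z$ if and only if no $\mathbf Z$-open walk joins $\mathbf A$ to $\mathbf B$. Walks may repeat vertices, so their entries will be called *positions*.

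### 2.3. PROCESSES AND STABILITY

A *process* consists of:

(a) finitely or countably many independent *sources* $U=(U_i)_{i\in I}$, with values in standard Borel spaces and joint law $\lambda=\bigotimes_i\lambda_i$;

(b) a *selection event* $S$ with $\lambda(S)>0$;

(c) a measurable map $F$ into a product of standard Borel spaces, one for each vertex.

The observed distribution is that of $X=F(U)$ given $S$. This covers every uniquely solvable structural equation model with independent errors, and allows cycles, latent variables, selection and deterministic relations.

The process is *positive* if $X$ has a strictly positive density with respect to a product of $\sigma$-finite measures. It is *discrete* if each $X_v$ has a finite or countable state space.

A *perturbation* replaces finitely many $\lambda_i$ by laws proportional to $h_i\lambda_i$, leaving $F$ and $S$ unchanged. Its size is $\max_i\sup|h_i-1|$.

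**Stability.** An independence is *stable* if it holds under all sufficiently small perturbations. A process is *stably Markov* for $G$ if every independence entailed by $G$ is stable. It *realizes* $G$ if, in addition, its unperturbed distribution is faithful to $G$.

## 3. Feedback Systems with Symmetric Relations

Fix a chain graph $G$ and an integer $\ell\ge1$. Each vertex $v$ takes an *action* $Y_v\in\mathbb R^\ell$ and receives a *signal* $R_{vu}\in\mathbb R^\ell$ from each neighbour $u$. Its variable records both:
$$X_v=\big(Y_v,(R_{vu})_{u\in\mathrm{ne}(v)}\big).$$
A *modulated feedback system* is given by
$$R_{vu}=\Lambda_{vu}Y_u+\eta_{vu},\qquad
Y_v=m_v(X_{\mathrm{pa}(v)})+\sum_{u\in\mathrm{ne}(v)}\beta_{vu}(X_{\mathrm{pa}(v)})R_{vu}+\varepsilon_v. \tag{1}$$
The errors $\varepsilon_v,\eta_{vu}$ are independent, with arbitrary densities $q_v,q_{vu}$. The $\Lambda_{vu}$ are constant matrices, and $m_v,\beta_{vu}$ are measurable functions. The only restriction is *damping*: each row of $\Lambda_{vu}$, and each row of the concatenated matrix $(\beta_{vu})_{u\in\mathrm{ne}(v)}$, has absolute sum less than one. No condition links the mechanisms of different vertices.

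*Example: Two Rival Firms.* Firms $C$ and $D$ each set a price in response to a noisy estimate of the other's price. A firm's record contains its price and its estimate. The independent variables $A$ and $B$ determine how strongly $C$ and $D$, respectively, react. With $\ell=1$ the equilibrium density has the form
$$f_1(a,c)\,f_2(c,d)\,f_3(b,d)\,\big[1-\Lambda_{CD}\Lambda_{DC}\,\beta_{CD}(a)\beta_{DC}(b)\big].$$
Thus $A\perp\!\!\!\perp D\mid\{B,C\}$ and $B\perp\!\!\!\perp C\mid\{A,D\}$, while the bracket in general makes $A$ and $B$ dependent given $\{C,D\}$. This is the pattern of $CG_1$.

To state a genericity result, define the *basic family* as follows. Take $\ell=3$ and standard normal errors. Let $\phi_v$ be the vector obtained by applying $\tanh$ to every coordinate of the actions of the parents of $v$. Take $m_v$ linear in $\phi_v$, and $\beta_{vu}$ affine in $\phi_v$. Let $\Theta$ be the set of coefficients, including the $\Lambda_{vu}$, for which damping holds whenever the entries of each $\phi_v$ lie in $[-1,1]$. This set is nonempty, open and convex.

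**Theorem 1** *Let $G$ be any chain graph.*

**(i)** *Every modulated feedback system on $G$ has a unique solution, whose distribution is Markov for $G$.*

**(ii)** *For almost every $\theta\in\Theta$, the system in the basic family is faithful to $G$.*

*Hence every chain graph is realized by a positive process with no latent or selection variables.*

**Proof:** Part (i) is proved here and part (ii) in Section 7.1.

Order the components so that parents come first, and fix $x_{\mathrm{pa}(\tau)}$. Let $\Gamma_\tau$ be the block matrix with blocks $\beta_{vu}\Lambda_{vu}$ for neighbours $u,v\in\tau$, and zero blocks elsewhere. Eliminating the signals gives $Y_\tau=\Gamma_\tau Y_\tau+m+\beta\eta+\varepsilon$. Damping gives $\|\Gamma_\tau\|_\infty<1$. So the solution is unique, and iteration with the errors held fixed converges to it from any starting point.

The map from $x_\tau$ to the errors of $\tau$ is affine, with determinant
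$$\det\begin{pmatrix}I&-\beta\\-\Lambda&I\end{pmatrix}=\det(I-\Gamma_\tau)>0.$$
Multiplying the conditional densities of the components gives
$$p(x)=\prod_v q_v\Big(y_v-m_v-\sum_u\beta_{vu}r_{vu}\Big)\;\prod_{v}\prod_{u\in\mathrm{ne}(v)}q_{vu}(r_{vu}-\Lambda_{vu}y_u)\;\prod_\tau\det(I-\Gamma_\tau). \tag{2}$$
The density of $X_{\mathrm{Ant}(\mathbf W)}$ is the same product restricted to $\mathrm{Ant}(\mathbf W)$. The three kinds of factor involve, respectively, a vertex and its parents, the ends of an undirected edge, and the parents of a component. Each of these sets is complete in $\mathrm{Moral}(\mathbf W)$. □

In an ordinary simultaneous autoregression, the equation for $v$ creates interactions among all the neighbours of $v$ (Besag [3]). In (1) this is prevented because $v$ responds to noisy signals that belong to its own state. The determinant plays the part of the reciprocal normalizing constant in the LWF factorization.

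## 4. Invariance and Related Properties

For $m\ge2$, let $G_m$ be the chain graph with edges $A_j\to C_j-E$, $j=1,\dots,m$. The graph $G_2$ is written $A\to C-E-D\leftarrow B$.

### 4.1. INVARIANCE OF THE ODDS RATIO

Let $A,B,C,D,E,W$ be disjoint groups of observed variables with joint density $p$, where $W$ may be empty. Put $z=(c,e,d)$ and
$$\kappa=\frac{p(a_0,b_0,z,w)\,p(a_1,b_1,z,w)}{p(a_0,b_1,z,w)\,p(a_1,b_0,z,w)}.$$

**Theorem 2** *Suppose that the following independences are stable in a positive process:*
$$\begin{gathered}
A\perp\!\!\!\perp(D,E)\mid(B,C,W),\qquad B\perp\!\!\!\perp(C,E)\mid(A,D,W),\\
C\perp\!\!\!\perp D\mid(A,B,E,W),\qquad A\perp\!\!\!\perp(B,W),\qquad B\perp\!\!\!\perp(A,W).
\end{gathered} \tag{3}$$

**(i)** *Replacing finitely many source laws by arbitrary equivalent laws leaves $\kappa$ unchanged almost everywhere.*

**(ii)** *If the process is discrete then $\kappa=1$, so that $A\perp\!\!\!\perp B\mid(C,D,E,W)$.*

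The proof is in Section 7.3. The graph $G_m$ entails (3) when $A,B$ are any two of the parents, $C,D$ are their children, $W$ consists of the other parents, and $E$ consists of the remaining vertices.

### 4.2. DISCRETE PROCESSES

Non-adjacent vertices $A,B$ are *remote parents* of a component $\tau$ if:

(a) both are parents of $\tau$;

(b) they are not both parents of any other component in $\mathrm{Ant}(\tau)$;

(c) no child of $A$ in $\tau$ is equal or adjacent to a child of $B$ in $\tau$.

**Theorem 3** *A chain graph is realized by a positive discrete process if and only if no component has a pair of remote parents.*

**Proof:** Necessity is proved here and sufficiency in Section 7.4.

Let $A,B$ be remote parents of $\tau$, and consider a positive discrete process that is stably Markov. Let $C$ and $D$ be the sets of children of $A$ and $B$ in $\tau$, and let $E$ be the rest of $\tau$. Put $\mathbf Z=\mathrm{Ant}(\tau)\setminus(\tau\cup\{A,B\})$.

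Fix a value of $X_{\mathbf Z}$ and add this condition to the selection event. In the resulting process the independences (3), with $W$ empty, are stable. The first three follow from (c) by separation in $\mathrm{Moral}(\tau)$, and the last two follow from (b). Since the value was arbitrary, Theorem 2(ii) gives $A\perp\!\!\!\perp B\mid\tau\cup\mathbf Z$. But $A$ and $B$ are adjacent in $\mathrm{Moral}(\tau)$, so the distribution is not faithful. □

The sufficiency proof uses selection and countably infinite state spaces. It also shows that the middle vertex $E$ is needed in Theorem 2: both conclusions fail for $CG_1$.

### 4.3. SMOOTH PROCESSES

A process is *smooth* if it has finitely many sources, each with a positive density on a Euclidean space, $S$ is open, and $F:S\to\mathbb R^n$ is a $C^\infty$ submersion.

**Theorem 4** *Let a smooth process be stably Markov for a chain graph $G$. Near every point of a dense open subset of $S$ the following hold.*

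**(i)** *The sources can be divided into disjoint groups, and the scalar coordinates of group $j$ into two lists $\xi_j,\zeta_j$, so that $F(u)=x$ is equivalent to a system of $n$ scalar equations*
$$\zeta_j=g_j(\xi_j,x_{\mathbf K_j})\quad\text{for all }j. \tag{4}$$
*Each $\mathbf K_j$ is complete in $\mathrm{Moral}(\mathbf K_j)$, and $\mathrm{Jac}(\xi,x)=\det(\partial g/\partial x)$ is nonzero.*

**(ii)** *If $G=G_m$ and $X$ has a positive $C^\infty$ density $p$ on $\mathbb R^n$, then*
$$\partial_{a_i}\partial_{a_j}\log p=\partial_{a_i}\partial_{a_j}\log|\mathrm{Jac}|\qquad(i\ne j). \tag{5}$$

The proof is in Section 7.5. It has the following consequences for the form of any smooth realization.

**Corollary 1** *Let a smooth process with a positive $C^\infty$ density $p$ on $\mathbb R^n$ realize $G_m$, and let $E$ have dimension $k$.*

**(i)** *If $m=2$, then $F$ is not affine. Moreover, on some open set the system (4) is not recursive: no ordering of equations and scalar unknowns makes $\partial g/\partial x$ triangular there.*

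**(ii)** *If $m=2$, then on some open set the kernel $(a,b)\mapsto p(a,b,z)$ has rank at least $2$ and at most $\binom{k}{\lfloor k/2\rfloor}$. Hence $k\ge2$, and $p$ is not Gaussian.*

**(iii)** *If $p$ is analytic, then $k\ge m$.*

**Proof:** In $G_m$ each $\mathbf K_j$ is contained in an edge. Indeed, two parents are adjacent in $\mathrm{Moral}(\mathbf K_j)$ only if $\mathbf K_j$ meets the undirected star, and no vertex of the star is adjacent to two parents. A complete set containing at most one parent is complete in the skeleton, which is a tree.

Let $m=2$. By faithfulness, $\partial_a\partial_b\log p\neq0$ on a nonempty open set. Its preimage under $F$ is nonempty and open, so it contains a neighbourhood to which Theorem 4 applies. If $F$ were affine, $\mathrm{Jac}$ would be constant. If $\partial g/\partial x$ were triangular, $\mathrm{Jac}$ would be a product of entries, none involving both $a$ and $b$. Either contradicts (5), which proves (i).

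Expand $\mathrm{Jac}$ by Laplace's rule along the equations involving $A$ or $C$. A nonzero term assigns to these equations all the columns of $A$ and $C$, none of $B$ or $D$, and a fixed number $r$ of the columns of $E$. So, with the other arguments fixed, $\mathrm{Jac}$ is a sum of $\binom kr$ products of a function of $a$ and a function of $b$. By (5), $p$ differs locally from $\mathrm{Jac}$ by one further such product. This gives the upper bound on the rank, and $\partial_a\partial_b\log p\ne0$ gives the lower bound. A Gaussian interaction $\exp(a^{T}Mb)$ with $M\ne0$ has infinite rank on every open set, which proves (ii).

For (iii), work in any neighbourhood given by Theorem 4. Let $n_j$ be the number of scalar equations involving $A_j$ or $C_j$, and let $d_j$ be the dimension of $(A_j,C_j)$. Nonsingularity gives $n_j\ge d_j$, and counting equations gives $\sum_j(n_j-d_j)\le k$. If $k<m$, then $n_j=d_j$ for some $j$. The matrix is then block triangular, so $\mathrm{Jac}$ is a factor free of $a_j$ times a factor free of all the other $a_i$. By (5) and analyticity, $\partial_{a_i}\partial_{a_j}\log p\equiv0$ for $i\neq j$, contrary to faithfulness. □

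In the basic family a vertex with $m$ neighbours has dimension $3(m+1)$. By (iii), linear growth in $m$ cannot be avoided among smooth processes with analytic densities.

## 5. Discussion

### 5.1. DATA GENERATING PROCESSES

Theorem 1 is consistent with the impossibility result of Richardson [17], which concerns d-separation. In (1) the vertices are vectors and the gains vary with the parents, and d-separation need not hold for such feedback. The system also explains his observation that $B$, which is not between $A$ and $D$ in $CG_1$, is needed to separate them. The determinant links $A$ to $B$, and hence to $D$.

Suppose instead that the coefficients in (1) are constant, and that a function of $X_{\mathrm{pa}(v)}$ is added to the state of $v$ only after equilibrium is reached. The result is a regression on parents whose errors form a Markov random field, which is the form associated with the alternative Markov property [2]. Within this class of systems, the choice of Markov property depends on whether the parents act inside the loop or on its output.

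### 5.2. INTERVENTION

Since (1) is a system of structural equations, an intervention fixing $X_{\mathbf W}$ deletes the equations of $\mathbf W$. Damping is preserved, so the solution remains unique. The new density is obtained from (2) by deleting $q_v$ and $q_{vu}$ for $v\in\mathbf W$, and restricting each $\Gamma_\tau$ to $\tau\setminus\mathbf W$. Graphically, arrows into $\mathbf W$ and edges within $\mathbf W$ are removed, and undirected edges leaving $\mathbf W$ become arrows.

This differs from the rule of Lauritzen and Richardson [11], which conditions on $x_{\tau\cap\mathbf W}$ within each component. Conditioning retains the factors for the signals received by $\mathbf W$. For example, take $C-D$ with normal errors, $\beta_{CD}=0$ and $\Lambda_{DC}\ne0$. Fixing $X_D$ does not affect $Y_C$, whereas conditioning on $X_D$ does. So a stable LWF Markov property does not by itself justify the conditioning rule.

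## 6. Conclusion

Every LWF chain graph describes exactly the independences of a system of reciprocal responses to noisy signals, with gains controlled by the parents. These independences persist when any error density or response function is changed, subject only to damping. For $A\to C-E-D\leftarrow B$, feedback, nonlinearity and a vector-valued middle vertex are necessary in every smooth realization with a positive smooth density, and no positive discrete realization exists.

The construction realizes every independence structure, but not every Markov distribution. Theorem 3 and Corollary 1 show that some such restriction is unavoidable. Two questions remain open: whether the sufficiency part of Theorem 3 holds with finite state spaces, and which continuous distributions can be stably generated by mechanisms that are merely measurable.

## 7. Proofs

### 7.1. FAITHFULNESS

A *stretch* of a walk is a maximal run of positions outside its collider sections. Within a stretch no forward arrow precedes a backward arrow. So each stretch has a position, called its *top*, from which all its arrows point away.

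**Lemma 1** *If a $\mathbf Z$-open walk joins distinct vertices $v$ and $w$, then $X_v$ and $X_w$ are dependent given $X_{\mathbf Z}$ for some $\theta\in\Theta$.*

**Proof:** Take a shortest such walk. Label each position by two facts: whether its section was entered through an arrowhead, and whether that section has met $\mathbf Z$ up to and including the position. A section not entered through an arrowhead avoids $\mathbf Z$, so only three labels occur.

If a vertex occurred twice with the same label, deleting the intervening part would leave a shorter open walk. Hence each vertex occurs at most three times, and each vertex of $\mathbf Z$ at most once. An undirected edge with both ends outside $\mathbf Z$ preserves the label, so it is traversed at most three times. An undirected edge with an end in $\mathbf Z$ is traversed at most twice.

Since $\ell=3$, each position $t$ can therefore be given its own action coordinate $y_t$, and each traversal of an undirected edge its own signal coordinate at both ends.

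For consecutive positions, say that $t$ *listens to* $s$ in either of the following cases. Across an arrow $s\to t$, the term $\tanh y_s$ is added to $y_t$. Across an undirected edge, the signal at $t$ is $y_s/2$ plus noise, and it enters $y_t$ with gain $1/4$. Choose the coefficients as follows, and set all others to zero.

- In a stretch, each position other than the top listens to the adjacent position nearer the top.
- A collider section with one position listens to both adjacent positions.
- In a collider section $a\to c_1-\dots-c_r\leftarrow b$ with $r\ge2$, each position listens to its neighbours in the section. The gains at $c_1$ and $c_r$ are replaced by $\sigma=\frac14+\frac18\tanh y_a$ and $\sigma'=\frac14+\frac18\tanh y_b$.

These coefficients lie in $\Theta$, and all unused coordinates are independent noise. Given $X_{\mathbf Z}$, the density of the actions in the stretches is a product of positive functions of one variable and positive kernels linking successive stretch positions.

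*Claim:* The logarithm of each kernel has a mixed derivative of constant, nonzero sign.

Within a stretch, the kernel is a normal density whose mean is a strictly increasing function of the other variable. The sign is positive.

Across a collider with one position and observed action $y$, the kernel is $\exp\{-\frac12(y-\tanh y_a-\tanh y_b)^2\}$. The sign is negative.

Across a longer collider section, some position is fully observed. Apart from the determinant, the factors in (2) separate at that position. Integrating out the unobserved coordinates therefore gives a kernel $f(\sigma)f'(\sigma')\det(I-\Gamma)$. Here $\Gamma$ is the $r\times r$ matrix of the section, with positive entries next to the diagonal, zeros elsewhere, $\Gamma_{12}=\sigma/2$ and $\Gamma_{r,r-1}=\sigma'/2$. All entries of $H=(I-\Gamma)^{-1}=\sum_{k\ge0}\Gamma^k$ are positive, so
$$\partial_\sigma\partial_{\sigma'}\log\det(I-\Gamma)=-\tfrac14H_{2,r}H_{r-1,1}<0.$$
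This proves the claim.

It follows that the $2\times2$ minors of each kernel, taken at increasing arguments, have constant nonzero sign. This property is preserved on integrating out a variable shared by two kernels, by the composition formula (Karlin [9]):
$$\det\Big[\int K(x_i,y)L(y,z_j)\,d\mu(y)\Big]=\iint_{y_1<y_2}\det[K(x_i,y_j)]\,\det[L(y_i,z_j)]\,d\mu(y_1)\,d\mu(y_2).$$
So the conditional density of the first and last actions has nonzero minors. These actions are coordinates of $X_v$ and $X_w$. □

**Proof of Theorem 1(ii):** Locally uniformly in $\theta\in\Theta$, the vector of errors is $L_\theta(x)x-m_\theta(x)$, where $L_\theta$, $L_\theta^{-1}$ and $m_\theta$ are bounded in $x$. The density (2) extends holomorphically in $\theta$. On a small complex neighbourhood of any point of $\Theta$ it is bounded by a constant multiple of $e^{-c|x|^2}$, for some $c>0$. Every marginal density is thus continuous in $x$ and analytic in $\theta$.

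Suppose that $v$ and $w$ are not separated by $\mathbf Z$. By Lemma 1 there is an $x$ for which
$$p_\theta(x_v,x_w,x_{\mathbf Z})\,p_\theta(x_{\mathbf Z})-p_\theta(x_v,x_{\mathbf Z})\,p_\theta(x_w,x_{\mathbf Z})$$
is not identically zero in $\theta$. Since $\Theta$ is connected, its zero set is null. There are finitely many triples $(v,w,\mathbf Z)$, and any failure of separation between sets is witnessed by one of them. □

### 7.2. POSTERIOR DISTRIBUTIONS OF THE SOURCES

Let $\nu$ be any law for $U$. A set $J\subseteq I$ *splits* $\nu$ if $U_J$ and $U_{I\setminus J}$ are independent under $\nu$. Splitting sets are closed under complements and countable intersections. Their atoms, called *blocks*, partition $I$, and $\nu$ is the product of its marginals on the blocks. These marginals are the *primes* of $\nu$.

Write $\pi_i(\nu)$ for the prime whose block contains $i$. Sums of primes are formal sums with integer coefficients. By compactness of $\{0,1\}^I$, two sources lie in different blocks if and only if every finite marginal containing them has a splitting set that separates them. So $\pi_i(\nu)$ is a Borel function of $\nu$.

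A *product function* is a finite product $h=\prod_i h_i(u_i)$ of nonnegative measurable functions. Write $\nu(h)=\int h\,d\nu$. The use of polynomial factorization in the next lemma follows Garrabrant [7].

**Lemma 2** *For four laws $\nu_{jk}$, $j,k\in\{0,1\}$, the following are equivalent:*

(a) *$\nu_{00}(h)\nu_{11}(h)=\nu_{10}(h)\nu_{01}(h)$ for all product functions $h$;*

(b) *for some $J\subseteq I$, $\nu_{jk}=\alpha_j\otimes\alpha'_k$, where $\alpha_j$ is a law for $U_J$ and $\alpha'_k$ is a law for $U_{I\setminus J}$;*

(c) *$\pi_i(\nu_{00})+\pi_i(\nu_{11})=\pi_i(\nu_{10})+\pi_i(\nu_{01})$ for every $i$.*

*For any $\delta>0$, it suffices to check (a) on a fixed countable family of product functions with all $|h_i-1|<\delta$.*

Such a quadruple will be called a *product square*.

**Proof:** Clearly (b) implies (a) and (c).

Assume (c), and let $J=\{i:\pi_i(\nu_{00})\ne\pi_i(\nu_{10})\}$. For $i\in J$, (c) forces $\pi_i(\nu_{j0})=\pi_i(\nu_{j1})$ for both $j$. For $i\notin J$, it forces $\pi_i(\nu_{0k})=\pi_i(\nu_{1k})$ for both $k$. The set $J$ is a union of blocks of $\nu_{00}$ and of $\nu_{10}$, and hence of all four laws. This gives (b).

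Assume (a), first for finitely many sources with finitely many values. Each $\nu_{jk}(h)$ is a polynomial in the values of the $h_i$, homogeneous of degree one in each $h_i$. Its factors therefore involve disjoint sets of sources. Setting $h_i=1$ outside such a set shows that each factor is, up to a constant, the polynomial of a marginal. So the irreducible factors correspond to the primes, and unique factorization gives (c), and hence (b).

In general, choose for each source a refining sequence of finite partitions that generates its $\sigma$-field. At stage $n$, use the $n$th partitions of the first $n$ sources. The polynomial identity at this stage follows from its instances at rational values within $\delta$ of $1$. The sets $J$ for which (b) holds at stage $n$ form a decreasing sequence of nonempty closed subsets of $\{0,1\}^I$. Any $J$ in their intersection satisfies (b). □

For a subvector $T$ of $X$, the *posterior* $\nu_t$ is the law of $U$ given $S$ and $T=t$.

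**Lemma 3** *Let $T=(T_1,T_2,T_3)$ have density $p$ with respect to a product measure, and let $T_1\perp\!\!\!\perp T_2\mid T_3$ be stable. For almost every rectangle of points $(t_1^j,t_2^k,t_3)$ at which $p>0$, the four posteriors form a product square.*

**Proof:** Under the perturbation $h$, the density of $T$ is proportional to $p(t)\nu_t(h)$. Conditional independence makes its odds ratio equal to one on almost every rectangle. Divide by the same identity for $h=1$, and apply Lemma 2 with its countable family. □

**Lemma 4** *For almost every pair $(t,t')$ of independent values of $T$, the following holds for all $i$. If $\nu_t$ and $\nu_{t'}$ have equivalent marginals on the union of the blocks of $\pi_i(\nu_t)$ and $\pi_i(\nu_{t'})$, then $\pi_i(\nu_t)=\pi_i(\nu_{t'})$.*

**Proof:** Call a law for $U_K$ *flat* if it is $\lambda_K$ conditioned on a set of positive measure.

*Claim:* For almost every $t$, each prime of $\nu_t$ that is absolutely continuous with respect to the corresponding $\lambda_K$ is flat.

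Let $N\subseteq I$ be finite. Given $S$, $T=t$ and $U_{I\setminus N}$, the law of $U_N$ is carried by the set of $u_N$ that lead to selection and to the value $t$. When that set has positive $\lambda_N$-measure, the law is $\lambda_N$ conditioned on it. So, almost surely, the law is flat whenever it is absolutely continuous. For almost every $t$ this holds $\nu_t$-almost surely for all finite $N$.

Fix such a $t$, and let $\varphi\lambda_K$ be a prime of $\nu_t$. Draw $u,u'$ independently from $\lambda_K$. For finite $N\subseteq K$, let $u^N$ agree with $u'$ on $N$ and with $u$ elsewhere. By the preceding paragraph,
$$\varphi(u)\,\varphi(u^N)\,\big(\varphi(u)-\varphi(u^N)\big)=0\quad\text{almost surely.}$$
Approximating $\varphi$ by functions of finitely many coordinates shows that $\varphi(u^N)\to\varphi(u')$ in $L^1$ as $N\uparrow K$. So $\varphi$ is constant where it is positive, which proves the claim.

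Now fix $i$ and consider a pair satisfying the hypothesis, with primes $f,f'$ on blocks $K,K'$. By Fubini's theorem, for almost every such pair, $f$ is equivalent to the $K$-marginal of $\nu_{t''}$ for a set of $t''$ of positive probability. Any $\lambda_K$-null set is null for almost every posterior. Hence $f\ll\lambda_K$, and $f$ is flat. Likewise $f'$ is flat.

The law $f'$ is equivalent to the $K'$-marginal of $\nu_t$, which is split by $K\cap K'$. So the conditioning set of $f'$ is, up to a null set, a product across this division, and $K\cap K'$ splits $f'$. Since $f'$ is prime and $i\in K\cap K'$, it follows that $K'\subseteq K$. By symmetry $K=K'$. Finally, equivalent flat laws are equal. □

### 7.3. INVARIANCE

**Proof of Theorem 2:** Let $\nu^z_{jk}$ be the posterior at $(a_j,b_k,z,w)$, and let $\nu_{jk}$ be the posterior given only $(a_j,b_k,w)$. By positivity, $\nu_{jk}$ is a mixture of the $\nu^z_{jk}$ with strictly positive weights.

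*Claim:* For almost every $(a_0,a_1,b_0,b_1,z,w)$, the $\nu^z_{jk}$ form a product square.

Fix $(a_0,a_1,b_0,b_1,w)$ outside the null sets arising from Lemma 3. Statements about $z$ are understood almost everywhere. Put
$$P^i_{jk}(z)=\pi_i(\nu^z_{jk}),\qquad \Delta_i=P^i_{00}+P^i_{11}-P^i_{10}-P^i_{01}.$$
Lemmas 2 and 3, applied to (3), give three facts.

(A) The difference $P^i_{1k}-P^i_{0k}$ depends only on $c$, and $P^i_{j1}-P^i_{j0}$ depends only on $d$. Hence $\Delta_i$ is constant in $z$.

(B) $P^i_{jk}(c,e,d)+P^i_{jk}(c',e,d')=P^i_{jk}(c,e,d')+P^i_{jk}(c',e,d)$.

(C) The mixtures $\nu_{jk}$ form a product square.

Two observations will be used repeatedly. A nonzero difference of two primes determines both of them. Also, if $P^i_{jk}$ is constant in $z$, then it equals $\pi_i(\nu_{jk})$.

Regard the indices $jk$ as the corners of a square. Call a side *special for $i$* if $P^i$ takes distinct constant values at its two ends, while $P^i$ agrees at the two ends of the opposite side.

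*Step 1: If $\Delta_i\ne0$, then some side is special for $i$.*

Drop the superscript $i$. After relabelling the corners, $P_{10}\neq P_{00}$ for $c$ in a set $C_0$ of positive measure, and $P_{01}\ne P_{00}$ for $d$ in a set $D_0$ of positive measure. By (A), $P_{00}$ is a function of $c$ when $c\in C_0$, and a function of $d$ when $d\in D_0$. It therefore takes a single value $f$ on both of these regions. Applying (B) with $c'\in C_0$ and $d'\in D_0$ gives $P_{00}\equiv f$.

By (A), $P_{10}$ is now a function of $c$ and $P_{01}$ is a function of $d$. The constant
$$\Delta_i-f=P_{11}-P_{10}(c)-P_{01}(d)$$
has coefficient sum $-1$, so some prime $f'$ has a negative coefficient in it. For almost every $(c,d)$, either $P_{10}(c)=f'$ or $P_{01}(d)=f'$. Hence one of these two functions is identically $f'$. Evaluating on $C_0\times D_0$ shows that $f'\ne f$.

This gives a side with distinct constant ends. Since $\Delta_i$ is constant, so is the difference along the opposite side. If that difference were nonzero, all four $P_{jk}$ would be constant, and (C) would give $\Delta_i=0$. So the side is special.

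*Step 2: $\Delta_i\ne0$ can occur only on a null set of $(a_0,a_1,b_0,b_1,w)$.*

By symmetry, suppose that the special side for $i$ is $\{00,01\}$, with primes $f,f'$. Let $K$ be the union of their blocks, and let $l\in K$.

Suppose that $l$ is in the block of $f$; the other case is symmetric. Then $f$ is a prime of $\nu^z_{00}$ but not of $\nu^z_{01}$. It is a prime of both or neither of $\nu^z_{10}$ and $\nu^z_{11}$. So $\Delta_l\ne0$, and $l$ has a special side.

By (C), the primes of the mixtures at $l$ differ along this special side and its opposite, and agree along the other two sides. They differ along $\{00,01\}$, so the special side is $\{00,01\}$ or $\{10,11\}$. The second choice would require $P^l_{00}=P^l_{01}$, which is false. Therefore
$$P^l_{10}=P^l_{11}\quad\text{and}\quad\pi_l(\nu_{10})\ne\pi_l(\nu_{11})\qquad\text{for all }l\in K. \tag{6}$$

By the first part of (6), $\nu^z_{10}$ and $\nu^z_{11}$ have the same marginal on $K$. The mixing weights are positive, so $\nu_{10}$ and $\nu_{11}$ have equivalent marginals on $K$. By (C), their primes at $i$ are $f$ and $f'$.

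Now apply Lemma 3 to $B\perp\!\!\!\perp(A,W)$. By the second part of (6), for almost every $(a,w')$ the posterior at $(a,b_1,w')$ has the same primes as $\nu_{11}$ at all $l\in K$. Thus the pair
$$t=(a_1,b_0,w),\qquad t'=(a,b_1,w')$$
satisfies the hypothesis of Lemma 4 but not its conclusion. If $\Delta_i\ne0$ on a set of positive measure, these pairs have positive measure, which is impossible. Since $I$ is countable, the claim follows from Lemma 2.

For (i), changing the source laws multiplies the density by a constant times $\nu^z_{jk}(h)$, for a positive product function $h$. By Lemma 2(a), these factors cancel in $\kappa$.

For (ii), let $S_{jk}$ be the event that selection occurs and $(a_j,b_k,z,w)$ is observed. The posterior $\nu^z_{jk}=\alpha_j\otimes\alpha'_k$ has density $1_{S_{jk}}/\lambda(S_{jk})$ with respect to $\lambda$. Taking essential suprema gives
$$\frac1{\lambda(S_{jk})}=\Big\|\frac{d\alpha_j}{d\lambda_J}\Big\|_\infty\Big\|\frac{d\alpha'_k}{d\lambda_{I\setminus J}}\Big\|_\infty .$$
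The right side is a function of $j$ times a function of $k$, so $\kappa=1$. □

### 7.4. THE DISCRETE CONSTRUCTION

The next lemma combines the idea behind the paradoxical decomposition of a free group with a quadratic Boolean function familiar from Ambainis [1].

**Lemma 5** *There is a mechanism with inputs $a,b\in\{\pm1\}$, countably valued outputs $C,D$, and a selection event determined by its own sources alone, with the following property. For all source laws of full support,*
$$p(c,d\mid a,b,\text{selection})=f_1(a,c)\,f_2(c,d)\,f_3(b,d)\,e^{\rho ab},$$
*where $f_1,f_2,f_3>0$. The source laws can be chosen so that $\rho\neq0$.*

**Proof:** Let $\mathbb F$ be the free group on $g_1,g_2,g_3$. Put $\bar a=(1+a)/2$, $\bar b=(1+b)/2$ and $t_{ab}=g_1^{\bar a}g_2^{\bar b}g_3^{\bar a}$. Using $\mathbb F$-valued sources $N_1,\dots,N_5$, define
$$C^1=N_1g_1^{\bar a},\quad D^1=N_2C^1,\quad D^2=N_3D^1g_2^{\bar b},\quad C^2=N_4D^2,\quad C^3=N_5C^2g_3^{\bar a}.$$
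Then $C^3=Nt_{ab}$, where $N=N_5\cdots N_1$.

Form a bipartite graph on two copies of $\mathbb F$, with an edge of *type* $(a,b)$ from each left vertex $g$ to the right vertex $gt_{ab}$. Every vertex has one edge of each type. One of the $t_{ab}$ is the identity. The other three freely generate a subgroup, since a Nielsen transformation turns them into $g_1g_3$, $g_2$ and $g_1g_2g_1^{-1}$. Contracting the identity edges thus leaves a forest, so the graph is itself a forest.

A *marking* is a set of edges with two properties. It contains exactly one edge at each right vertex. At each left vertex it contains either just the two edges with $ab=1$, or just the two with $ab=-1$. Every edge belongs to some marking: mark it and proceed outwards, noting that the rule at a vertex can be met whatever the status of the edge by which it is reached. Let a further source $M$ range over a countable family of markings that covers all edges.

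Define signs $\gamma,\delta$ by requiring that the marked edge at the right vertex $C^3$ have type $(-\delta,-\gamma)$. Put $C=(C^1,C^2,C^3,\gamma)$ and $D=(D^1,D^2,\delta)$. Every step so far has a positive kernel involving only $(a,c)$, $(c,d)$ or $(b,d)$.

Consider
$$\chi=\tfrac12(ab+a\gamma+b\delta-\gamma\delta).$$
This equals $-ab$ if $(\gamma,\delta)=(-b,-a)$, and equals $ab$ otherwise. So $\chi=-ab$ exactly when the edge of type $(a,b)$ at the left vertex $N$ is marked. By the rule at left vertices, $\chi$ is a function of $(N,M)$ alone.

Select on the event that a final sign-valued source equals $\chi$. This event does not depend on the inputs. It multiplies the probabilities by a constant times $e^{2\rho\chi}$, where $e^{4\rho}$ is the odds of the final source. Expanding $\chi$ gives the stated form. □

**Proof of Theorem 3 (sufficiency):** Fix a triple $(v,w,\mathbf Z)$ that is not separated. It suffices to construct a positive discrete process that is Markov for all source laws of full support, and in which $X_v$ and $X_w$ are dependent given $X_{\mathbf Z}$. The independent product of these processes over all such triples then realizes $G$.

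Call a walk *weakly open* if its non-collider sections avoid $\mathbf Z$ and its collider sections lie in $\mathrm{Ant}(\mathbf Z)$. Start with a $\mathbf Z$-open walk from $v$ to $w$. Suppose that it has a collider section of at least three positions, lying in a component $\tau$ and flanked by vertices $A,B$.

- If $A$ and $B$ are equal or adjacent, bypass the section.
- Otherwise take an earliest component in $\mathrm{Ant}(\tau)$ of which both are parents. They are not remote parents of it, so the section can be replaced by one with at most two positions in that component.

The sections containing $A$ and $B$ avoid $\mathbf Z$ and lie in $\mathrm{Ant}(\mathbf Z)$, so the walk remains weakly open. Any new long collider section lies in a component earlier than $\tau$. The procedure therefore terminates, leaving collider sections of at most two positions.

Each variable introduced below is a new coordinate of its vertex, and is generated from new sources. A *noisy copy* of a sign is its product with an independent sign of mean $1/2$. Put a fair sign at the top of each stretch, and pass noisy copies outwards along the stretch. Treat a collider section whose flanking signs are $a,b$ as follows.

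(a) If it has one position, put a noisy copy of $ab$ there, and call it the output.

(b) If it is $C-D$ with neither vertex in $\mathbf Z$, put a noisy copy of $b$ at $D$. At $C$ put noisy copies of this sign and of $a$, and call their product the output.

(c) If it is $C-D$ with a vertex in $\mathbf Z$, use Lemma 5 with $\rho\ne0$.

In cases (a) and (b), pass the output by noisy copies along a shortest path to $\mathbf Z$ that goes against no arrow.

For source laws of full support, all factors are positive. Each involves a vertex and its parents, an undirected edge, or parents of one component. Summing out the coordinates outside $\mathrm{Ant}(\mathbf W)$ removes their factors, because the selection in Lemma 5 does not depend on its inputs. So the process is Markov.

Given $X_{\mathbf Z}$, successive stretch signs $a,b$ are linked by $2\times2$ kernels. Within stretches, and in cases (a) and (b), the kernel is proportional to $1+\mu ab$ with $\mu\ne0$. In case (c) it has the form $f(a)f'(b)e^{\rho ab}$. All these matrices are nonsingular, and hence so is their product. The first and last signs are therefore dependent. □

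### 7.5. SMOOTH PROCESSES

**Proof of Theorem 4(i):** Let $T_u=\ker DF(u)$. For $J\subseteq I$, the points $u$ at which $T_u$ is invariant under coordinate projection onto the sources in $J$ form a closed subset of $S$. Off the boundaries of these finitely many sets, the family of such $J$ is locally constant. It is a Boolean algebra; take its atoms $I_j$ as the groups.

Then $T_u=\bigoplus_jT_u^j$, where $T_u^j$ is the projection of $T_u$ onto group $j$. The dimensions of the summands are lower semicontinuous and have constant sum, so they are locally constant.

Choose scalar coordinates $\xi_j$ of group $j$ that form a coordinate system on $T_u^j$, and let $\zeta_j$ be the remaining ones. The map $u\mapsto(\xi,F(u))$ is a local diffeomorphism. Write its inverse on a cube as $\zeta=g(\xi,x)$, so that $\partial g/\partial x$ is nonsingular. Since $T_u$ is the graph of $\partial g/\partial\xi$, the function $g_j$ does not depend on $\xi_k$ for $k\ne j$.

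After removing a further closed nowhere dense set, each $\partial g_j/\partial x_v$ is locally either identically zero or nowhere zero. Let $\mathbf K_j$ be the set of $v$ of the second kind. This gives (4).

Let $q$ be the joint density of the sources. By change of variables, for almost every $x_{\mathbf W}$ the part of the posterior $\nu_{x_{\mathbf W}}$ in this chart has density
$$\frac{q(u)\,|\mathrm{Jac}(\xi,x)|}{\lambda(S)\,p(x_{\mathbf W})} \tag{7}$$
in the coordinates $(\xi,x_{\mathbf V\setminus\mathbf W})$.

Suppose that $v,w\in\mathbf K_j$ are not adjacent in $\mathrm{Moral}(\mathbf K_j)$, and put $\mathbf W=\mathrm{Ant}(\mathbf K_j)$. Then $X_v\perp\!\!\!\perp X_w\mid X_{\mathbf W\setminus\{v,w\}}$ is stable. Take an open box $Q$ of source values inside the chart, around a point with coordinates $(\xi^*,x^*)$.

Choose a small rectangle of values $x^{rs}$ of $X_{\mathbf W}$ near $x^*_{\mathbf W}$, varying in $v$ and $w$, such that the value of $g_j(\xi_j^*,\cdot)$ at $x^{00}$ differs from its values at $x^{10}$ and $x^{01}$. This is a nonempty open condition, so Lemma 3 and (7) may be assumed to hold at the corners.

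The four posteriors, conditioned on the product set $Q$, still form a product square. Let $J$ be the set given by Lemma 2(b). By (7), their supports in $Q$ are the manifolds
$$\Phi_{rs}=\{u\in Q:F_{\mathbf W}(u)=x^{rs}\}.$$
Take $u^0\in\Phi_{00}$ with $\xi=\xi^*$. Since $\Phi_{00}$ is a product across $J$, its tangent space at $u^0$ is invariant under projection onto $J$. Since $\mathbf K_j\subseteq\mathbf W$, the projection of this tangent space onto group $j$ is $T^j_{u^0}$. Hence $T_{u^0}$ is invariant under projection onto $J\cap I_j$, and the atom $I_j$ lies inside $J$ or inside its complement.

It follows that $\Phi_{00}$ has the same projection onto group $j$ as one of $\Phi_{01}$ and $\Phi_{10}$. But by the choice of rectangle, the group-$j$ coordinates of $u^0$ satisfy (4) at neither $x^{01}$ nor $x^{10}$. This is a contradiction. □

**Proof of Theorem 4(ii):** Apply the claim in Section 7.3 to the parents $A_i,A_j$. For every product function $h$, the functions $p(x)\nu_x(h)$ and $p(x)$ have the same odds ratios in $(a_i,a_j)$, almost everywhere that the former is positive and finite.

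With $Q$ as above, let $Q'$ be a small cube centred at $\xi^*$, and take
$$h(u)=1_Q(u)\,1_{Q'}(\xi)/q(u).$$
This is a product function. By (7), for almost every $x$ near $x^*$,
$$p(x)\,\nu_x(h)=\lambda(S)^{-1}\int_{Q'}|\mathrm{Jac}(\xi,x)|\,d\xi .$$
Divide by the volume of $Q'$ and let $Q'$ shrink. (If $\xi$ is empty there is no integral to take.) By continuity, $p$ and $|\mathrm{Jac}(\xi^*,\cdot)|$ have the same odds ratios on all small rectangles near $x^*$. Differentiating gives (5). □
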